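\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{g_{\mathrm s}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Multi Physics and Multi Criteria Shape Optimization with Edges and Corners: Existence and Multiplicity of Pareto Optimal Shapes}
\author{Claude}
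\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A potential flow through a shroud loads an elastic component by its static pressure. The shape of the component is optimized with respect to $l$ local cost functionals, which contain derivatives of both states on its surface. Gottschalk and Reese proved that a maximal Pareto front exists if the shapes are uniformly $C^{2,\alpha}$ deformations of a smooth baseline and the integrands are continuous. We prove this for uniformly Lipschitz shapes whose smoothness is controlled only outside sets of small area. Edges, corners and the junction with the shroud may move freely. The integrands may be any nonnegative lower semicontinuous functions of derivatives up to a fixed order. For such shapes the elastic energy can be infinite, and we show that the coupled system still has a natural solution which is stable under changes of the shape. We also prove that, after a generic and arbitrarily small smooth change of the integrands, each point of the Pareto front is attained by at most $l$ shapes. This bound is sharp.
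\end{abstract}

\section{Introduction}
A turbine vane should cause little loss in the flow and should survive many load cycles. The two goals compete. They are also linked by physics, since the flow supplies the load that drives fatigue. The design task therefore is a multi criteria optimization problem \cite{Ehrgott} constrained by a coupled system of partial differential equations.

Models for friction losses and failure probabilities integrate nonlinear functions of first and second derivatives of the states over the surface of the component. The classical existence theory for uniformly Lipschitz shapes \cite{Chenais,HP} works in $H^1$ and does not control such integrals. Gottschalk and Schmitz \cite{GS} and Bittner and Gottschalk \cite{BG} treated them with Schauder estimates on uniformly smooth shapes. Under a uniform ball condition, existence is known for curvature functionals and for boundary functionals of the gradient of a scalar state; see Dalphin \cite{Dalphin} and Privat, Robin and Sigalotti \cite{PRS}.

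The closest work is that of Gottschalk and Reese \cite{GR}, from which we take the model. They couple potential flow to linear elasticity through Bernoulli's law. Their main theorem states that Pareto optimal shapes exist and that the Pareto front is maximal, i.e., it equals the front of the closure of the attainable set. Their shapes are uniformly bounded $C^{k,\alpha}$ deformations, $k\ge2$, of one baseline, and both the solid and the fluid domain must be of class $C^{k,\alpha}$. This excludes a sharp trailing edge, and it excludes a vane that meets the shroud at an angle. Piecewise smooth shapes are, however, used in numerical flow optimization \cite{GSW}.

We improve this theorem in two ways. First, Theorem~\ref{thm:main} gives existence and maximality for uniformly Lipschitz shapes under one further condition: the part of the surface that is not $C^{k,\alpha}$ at scale $1/m$ has an area that tends to zero uniformly as $m\to\infty$, at any rate. There is no baseline shape, no fixed topology and no global curvature bound. The integrands only have to be nonnegative and lower semicontinuous. The area condition cannot be omitted (Example~\ref{ex:pyramids}).

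The difficulty lies in the coupling. The load is quadratic in a singular velocity field, and already for a conical point the elasticity equation may have no solution in $H^1$ (Example~\ref{ex:cone}). Along a minimizing sequence the load might also concentrate on the singular set and leave an additional force in the limit. We use the Rellich identity to bound the load on small balls and to exclude concentration. The displacement is then defined by duality, in the spirit of Stampacchia \cite{Stampacchia}. The dual estimate combines the translation method of Savar\'e \cite{Savare} with a trace inequality of Adams' type \cite{Adams}. For isotropic elasticity on a fixed Lipschitz domain, rough tractions have been studied by Dahlberg and Kenig \cite{DK}.

Second, we count the optimal shapes. By Theorem~\ref{thm:generic}, for generic integrands every point of the Pareto front of $l$ objectives comes from at most $l$ shapes, and $l$ is the best possible bound (Example~\ref{ex:sharp}). For two standard scalarizations, the optimal shape is then unique and continuous in the preference parameter outside a set of codimension at least one. In \cite{GR}, upper semicontinuity is shown, and continuity under the assumption of uniqueness. Our count is modelled on the theorem of Bernard and Contreras \cite{BC} on minimizing measures of generic Lagrangians. We replace their convex analysis by a Lipschitz argument, which reaches the nonconvex parts of the front, and we prove that the velocity near the inlet determines the shape. Related results concern strongly convex problems in finite dimensions \cite{Hamada} and uniqueness of the objective vector, though not of the minimizer, for almost all weights \cite{KS}.

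Section~\ref{sec:system} sets up and solves the coupled system on Lipschitz shapes. Section~\ref{sec:problem} formulates the optimization problem, and Section~\ref{sec:existence} proves existence. Multiplicity and scalarization are the subject of Section~\ref{sec:scal}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} states the results on Lipschitz domains and elliptic equations that we quote.

\section{A Multi Physics System on Lipschitz Shapes}\label{sec:system}
Fix $r_0>0$ and $L\ge1$, and write $y=(y',y_3)$. A bounded, connected, open set $G\subset\R^3$ is an \emph{$(r_0,L)$-domain} if for each $x\in\partial G$ there are Cartesian coordinates with origin $x$ and an $L$-Lipschitz function $\eta:\R^2\to\R$ such that
\[
G\cap B_{r_0}(x)=\{y_3<\eta(y')\}\cap B_{r_0}(x).
\]

The shroud $D\subset\R^3$ is a bounded, open Lipschitz domain. Its inlet and outlet lie in an open set $O$, and we fix $x_0\in D\cap O$. The design region $\Omega^{\rm ext}$ is compact and disjoint from $O$. The component is clamped on an open ball $B$, whose closure lies in a larger open ball $B'$.

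A \emph{shape} is an open set $\Omega$ with $B'\subset\Omega\subset\Omega^{\rm ext}$ such that $\Omega$ and the fluid domain $F=D\setminus\overline\Omega$ are $(r_0,L)$-domains. We denote their outer normals by $n$ and $n_F$. The \emph{wetted} surface is $\Gamma=\partial\Omega\cap\partial F$, and the rest of $\partial\Omega$ is \emph{dry}. Constants $C$ may depend on all fixed data, but never on the shape.

\subsection{Potential Flow Equation}
Let $g\in L^2(\partial D)$ have mean zero and compact support in $O$. The flow potential $\phi=\phi_\Omega\in H^1(F)$ is the unique solution of
\begin{equation}\label{eq:flow}
\int_F\nabla\phi\cdot\nabla z\,dx=\int_{\partial D}gz\,dA\quad\text{for all }z\in H^1(F),\qquad \phi(x_0)=0 .
\end{equation}
By the mean value property, the normalization says that $\phi$ has mean zero on a fixed ball. Lemma~\ref{lem:A1} thus gives $\|\phi\|_{H^1(F)}\le C$.

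By Lemma~\ref{lem:A2}, $\nabla\phi$ has boundary values in $L^2(\partial F)$. Let $X$ be a smooth vector field that vanishes near $\supp g$. The divergence theorem, applied to $|\nabla\phi|^2X-2(X\cdot\nabla\phi)\nabla\phi$, gives the Rellich identity
\begin{equation}\label{eq:rellich}
\int_{\partial F}|\nabla\phi|^2\,X\cdot n_F\,dA=\int_F\Big(|\nabla\phi|^2\,\nabla\cdot X-2\,\nabla\phi\cdot(\nabla X)\nabla\phi\Big)dx .
\end{equation}
To justify this, one localizes $X$ to a chart, moves the graph into $F$, and passes to the limit by Lemma~\ref{lem:A2} and dominated convergence.

We measure the size of the pressure load by
\[
d\nu_\Omega=(1+|\nabla\phi_\Omega|^2)\,1_\Gamma\,dA .
\]

\begin{lemma}[Growth of the Load]\label{lem:load}
There is $\beta\in(0,1)$ such that $\nu_\Omega(B_r(y))\le Cr^\beta$ for all shapes $\Omega$, all $y\in\R^3$ and all $r>0$.
\end{lemma}
\begin{proof}
By a covering argument it suffices to take $y\in\Gamma$ and $r$ below a fixed small radius. Since $\Omega^{\rm ext}$ has positive distance from $\supp g$, the Neumann datum vanishes near $y$. Flatten $\partial F$ by the bi-Lipschitz map $(x',x_3)\mapsto(x',x_3-\eta(x'))$ and reflect $\phi$ evenly. The result solves an equation in divergence form whose ellipticity depends only on $L$. The De Giorgi--Nash estimate \cite[Chapter 8]{GT} and Caccioppoli's inequality give
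\[
\int_{F\cap B_{2r}(y)}|\nabla\phi|^2dx\le Cr^{1+\beta}
\]
for some $\beta=\beta(L)\in(0,1)$. Now take $X=\chi e_3$ in \eqref{eq:rellich}, where $\chi\ge0$ is supported in $B_{2r}(y)$, equals $1$ on $B_r(y)$ and satisfies $|\nabla\chi|\le C/r$. As $e_3\cdot n_F\ge(1+L^2)^{-1/2}$, we obtain $\int_{\partial F\cap B_r(y)}|\nabla\phi|^2dA\le Cr^\beta$. The area of $\partial F\cap B_r(y)$ is at most $Cr^2$.
\end{proof}

\subsection{Elasticity Equation}
Fix an integer $k\ge2$, an exponent $\alpha\in(0,1)$ and a volume load $f\in C^{k-2,\alpha}(\R^3,\R^3)$. Data with H\"older exponent $1$ are covered by lowering the exponent. Let $\epsilon(u)=\frac12(\nabla u+\nabla u^\top)$ and $\sigma(u)=\mathbb A\epsilon(u)$. Here $\mathbb A$ is a constant, symmetric and positive definite map on symmetric matrices, for instance the isotropic Lam\'e tensor. For a constant density $\rho>0$ and stagnation pressure $p_{\rm st}$, Bernoulli's law leads to
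\begin{equation}\label{eq:elast}
\begin{aligned}
\nabla\cdot\sigma(u)+f&=0&&\text{in }\Omega\setminus\overline B,\\
u&=0&&\text{on }\overline B,\\
\sigma(u)n=\gs&:=\big(\tfrac\rho2|\nabla\phi_\Omega|^2-p_{\rm st}\big)1_\Gamma\,n&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
Note that $|\gs|\,dA\le C\,d\nu_\Omega$. The load may jump where the wetted surface ends.

Let $V_\Omega=\{z\in H^1(\Omega,\R^3):z=0\text{ on }B\}$. For $h\in L^2(\Omega,\R^3)$, let $w_h\in V_\Omega$ solve the dual problem
\begin{equation}\label{eq:dual}
\int_\Omega\sigma(w_h):\epsilon(z)\,dx=\int_\Omega h\cdot z\,dx\quad\text{for all }z\in V_\Omega .
\end{equation}
Korn's inequality gives $\|w_h\|_{H^1}\le C\|h\|_{L^2}$.

\begin{lemma}[Dual Estimate]\label{lem:dual}
For every shape and every Borel function $\psi:\partial\Omega\to[0,1]$,
\[
\int\psi\,|w_h|\,d\nu_\Omega\le C\Big(\int\psi\,d\nu_\Omega\Big)^{1/2}\|h\|_{L^2(\Omega)} .
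\]
\end{lemma}
\begin{proof}
Let $\|h\|_{L^2}=1$ and $w=w_h$. Fix $p\in(3-\beta,3)$ and $s>0$ with $8s<\min\{r_0,\dist(B,\partial B')\}$. A bounded number of balls $B_s(x)$ with $x\in\partial\Omega$ cover $\partial\Omega$, so we consider one of them. In its chart put
\[
U_r=\Omega\cap B_r(x),\qquad \mathcal C_t=\{\xi:\xi_3<-L|\xi'|,\ |\xi|<t\}.
\]
Then $y+\mathcal C_s\subset\Omega$ for all $y\in\overline\Omega\cap B_{7s}(x)$.

\emph{Step 1: translations.} We follow the method of \cite{Savare}. For $\xi\in\mathcal C_s$ write $w^\xi=w(\cdot+\xi)$. Let $\chi$ be a smooth function with values in $[0,1]$ that is supported in $B_{6s}(x)$ and equals $1$ on $B_{5s}(x)$. Then $z=\chi(w^\xi-w)$ belongs to $V_\Omega$, and
\[
\epsilon(w+z)=\chi\,\epsilon(w)^\xi+(1-\chi)\,\epsilon(w)+R,\qquad \|R\|_{L^2}+\|z\|_{L^2}\le C|\xi| .
\]
Let $Q(e)=\frac12\mathbb Ae:e$. We use \eqref{eq:dual}, then the convexity of $Q$, and then a change of variables together with $Q\ge0$:
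\begin{align*}
\int_\Omega Q(\epsilon(z))
&=\int_\Omega\big(Q(\epsilon(w+z))-Q(\epsilon(w))-h\cdot z\big)\\
&\le\int_\Omega\chi\,\big(Q(\epsilon(w)^\xi)-Q(\epsilon(w))\big)+C|\xi|\\
&\le\int_\Omega\big(\chi(\cdot-\xi)-\chi\big)\,Q(\epsilon(w))+C|\xi|\ \le\ C|\xi| .
\end{align*}
By Korn's inequality, $\|\nabla w^\xi-\nabla w\|_{L^2(U_{5s})}\le C|\xi|^{1/2}$.

\emph{Step 2: higher integrability.} For $t\le s$ let $A_tv(y)$ be the mean of $v$ over $y+\mathcal C_t$, where $v$ is extended by zero outside $\Omega$. These operators are convolutions and commute. Step 1 gives $\|(A_t-A_{t/2})\nabla w\|_{L^2(U_{5s})}\le Ct^{1/2}$. By Young's inequality, $A_t+A_{t/2}$ maps $L^2(U_{5s})$ to $L^p(U_{4s})$ with norm at most $Ct^{3/p-3/2}$. Hence
\[
\|(A_t^2-A_{t/2}^2)\nabla w\|_{L^p(U_{4s})}\le Ct^{3/p-1}.
\]
As $p<3$, this is summable over $t=2^{-i}s$. Moreover $|A_s^2\nabla w|\le C$, and $A_t^2\nabla w\to\nabla w$ in $L^2$ as $t\to0$. Together with $\|w\|_{L^6}\le C$, we find $\|w\|_{W^{1,p}(U_{4s})}\le C$.

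\emph{Step 3: the trace.} Sobolev's representation formula on a cone gives, for almost every $y\in\partial\Omega\cap B_s(x)$,
\[
|w(y)|\le C\int_{y+\mathcal C_s}\frac{|w(\zeta)|+|\nabla w(\zeta)|}{|\zeta-y|^2}\,d\zeta .
\]
Let $\nu=\psi\nu_\Omega$, with total mass $|\nu|$, and let $r_i=2^{-i}s$. We integrate against $\nu$ and split the kernel dyadically. H\"older's inequality and Step 2 give
\[
\int_{B_s(x)}|w|\,d\nu\le C\sum_{i\ge0}r_i^{-2}\,\big\|\nu(B_{r_i}(\cdot))\big\|_{L^{p'}(\R^3)},\qquad \tfrac1p+\tfrac1{p'}=1 .
\]
The function $\nu(B_r(\cdot))$ is at most $Cr^\beta$ by Lemma~\ref{lem:load}, and its integral is $\frac{4\pi}3r^3|\nu|$. So the sum is at most
\[
C|\nu|^{1/p'}\sum_{i\ge0}r_i^{\,1-(3-\beta)/p}\le C|\nu|^{1/p'} .
\]
Since $1/p'>1/2$ and $|\nu|\le C$, the assertion follows.
\end{proof}

\begin{definition}[Displacement]
The displacement $u_\Omega$ is the element of $L^2(\Omega,\R^3)$ that satisfies
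\begin{equation}\label{eq:u}
\int_\Omega u_\Omega\cdot h\,dx=\int_\Omega f\cdot w_h\,dx+\int_{\partial\Omega}\gs\cdot w_h\,dA\quad\text{for all }h\in L^2(\Omega,\R^3).
\end{equation}
\end{definition}

By Lemma~\ref{lem:dual} and the Riesz representation theorem, $u_\Omega$ exists, is unique and satisfies $\|u_\Omega\|_{L^2}\le C$. If $\gs\in L^2(\partial\Omega)$, then testing with $w_h$ shows that the usual weak solution of \eqref{eq:elast} satisfies \eqref{eq:u}. In particular, $u_\Omega$ agrees with the classical solution used in \cite{GR}. In general, let $u^{(i)}\in V_\Omega$ be the weak solution for the truncated load $\gs1_{\{|\gs|\le i\}}$. Then Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:trunc}
\|u^{(i)}-u_\Omega\|_{L^2(\Omega)}\le C\,\nu_\Omega(\{|\gs|>i\})^{1/2}\longrightarrow0 .
\end{equation}
The next example shows that one has to leave the energy space.

\begin{example}[Infinite Elastic Energy]\label{ex:cone}
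Let $\chi\ge0$ be a smooth function on the unit circle that is even in $x_1$, vanishes near $\pm e_1$ and equals $1$ at $\pm e_2$. Put $\eta(x')=M|x'|\chi(x'/|x'|)$, $D=B_1(0)$ and $\Omega=\{|x|<2,\ x_3<\eta(x')\}$, with $B'\subset\Omega\setminus\overline D$. Then $F$ is a truncated cone over a smooth domain $S$ in the unit sphere.

The domain $S$ contains two opposite sectors that do not depend on $M$, and it meets $\{x_1=0\}$ only within distance $1/M$ of the north pole. Multiply $\operatorname{sign}x_1$ by a logarithmic cutoff that rises from $0$ to $1$ between the distances $1/M$ and $M^{-1/2}$ from the pole. This test function shows that the first positive Neumann eigenvalue $\gamma(\gamma+1)$ of $S$ is $O(1/\log M)$. Fix $M$ so that $0<\gamma<1/4$.

Choose $g\in C_c^\infty(S)$ of mean zero and not orthogonal to the corresponding eigenspace. Separation of variables gives $\nabla\phi=\nabla(|x|^\gamma Y(x/|x|))+o(|x|^{\gamma-1})$ with an eigenfunction $Y\neq0$. By unique continuation, $Y$ does not vanish identically on $\partial S$. Hence $\int_{\Gamma\cap B_r(0)}|\nabla\phi|^2dA\ge cr^{2\gamma}$ for small $r$.

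Let $z_r=\zeta(x/r)e_3$, where $\zeta\ge0$ is a cutoff equal to $1$ on $B_1(0)$. Since $n_3\ge c>0$ on $\Gamma$,
\[
\int_{\partial\Omega}\gs\cdot z_r\,dA\ge cr^{2\gamma}-Cr^2,\qquad\text{whereas}\qquad\|z_r\|_{H^1}\le Cr^{1/2}.
\]
So the load is an unbounded functional with respect to the $H^1$ norm, and \eqref{eq:elast} has no weak solution in $V_\Omega$.
\end{example}

\subsection{Reliability and Efficiency}
The two objectives that motivate \cite{GR} are, up to constant factors,
\begin{equation}\label{eq:JRJE}
J_R(\Omega)=\int_\Gamma N_{\rm det}(\nabla u_\Omega,\nabla^2u_\Omega)^{-\bar m}\,dA,\qquad
J_E(\Omega)=\int_\Gamma\frac{|\nabla\phi_\Omega|^{5/2}}{\sqrt{\dist_{\rm LE}}}\,dA .
\end{equation}
The first determines the probability of a fatigue crack. In it, $N_{\rm det}$ is a deterministic life prediction and $\bar m$ is a Weibull exponent. The second estimates the power lost in the boundary layer, and $\dist_{\rm LE}$ is the distance along the surface to a fixed leading edge. Near an edge of the shape these integrals may diverge, so we allow the value $+\infty$.

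\section{The Multi Criteria Optimization Problem}\label{sec:problem}
\subsection{General Definitions}
Vectors are compared componentwise. For $Y\subset\R^l$, let $Y_N$ be the set of $y\in Y$ for which there is no $y'\in Y$ with $y'\le y$ and $y'\ne y$. For a map $\bJ=(J_1,\dots,J_l)$ from a set $\cO'$ to $(-\infty,\infty]^l$, put $\cY=\bJ(\cO')\cap\R^l$. The set $\cY_N$ is the \emph{Pareto front}, and $\Omega\in\cO'$ is \emph{Pareto optimal} if $\bJ(\Omega)\in\cY_N$. The following principle is known; compare \cite[Chapter 2]{Ehrgott} and \cite[Section 3.1]{GR}.

\begin{lemma}\label{lem:abstract}
Let $\cO'$ be a compact metric space and let $J_1,\dots,J_l$ be lower semicontinuous. Then for each $y\in\cl(\cY)$ there is a Pareto optimal $\Omega^*$ with $\bJ(\Omega^*)\le y$. Moreover, $\cY_N=\cl(\cY)_N$.
\end{lemma}
\begin{proof}
The set $\{\bJ\le y\}$ is compact. It is not empty, since it contains every cluster point of a sequence whose values tend to $y$. A minimizer $\Omega^*$ of $\sum_iJ_i$ on this set is Pareto optimal.

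If $y\in\cl(\cY)_N$, it follows that $y=\bJ(\Omega^*)\in\cY_N$. Conversely, let $y\in\cY_N$ and let $y'\in\cl(\cY)$ satisfy $y'\le y$. Then $\bJ(\Omega^*)\le y'\le y$ for some $\Omega^*$, and so $y'=y$.
\end{proof}

\subsection{Multi Physics Shape Optimization with Edges}
\begin{definition}[Admissible Shapes]
Let $\Omega$ be a shape and $m\in\mathbb N$. A point $x\in\partial\Omega$ is \emph{$m$-regular} if there are Cartesian coordinates with origin $x$ and a function $\eta$ with $\|\eta\|_{C^{k,\alpha}(\R^2)}\le m$ such that, within $B_{1/m}(x)$,
\[
\Omega=\{y_3<\eta(y')\},\qquad\text{and either}\quad F=\{y_3>\eta(y')\}\quad\text{or}\quad F=\emptyset .
\]
The set of these points is denoted by $R_m(\Omega)$. Fix numbers $\omega_m\in[0,\infty]$ with $\omega_m\to0$. The class $\cO$ of \emph{admissible shapes} consists of all shapes with
\begin{equation}\label{eq:tight}
\cH^2\big(\partial\Omega\setminus R_m(\Omega)\big)\le\omega_m\quad\text{for all }m\in\mathbb N .
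\end{equation}
Its metric is the Hausdorff distance between the closures.
\end{definition}

\begin{remark}\label{rem:classes}
(i) Suppose that a shape $\Omega_0$ is of class $C^{k,\alpha}$ outside a closed set of zero area, and that its contact line, the relative boundary of $\Gamma$ in $\partial\Omega_0$, has zero area. Then $\Omega_0$ satisfies \eqref{eq:tight} for some sequence $\omega_m\to0$. Consider diffeomorphisms that preserve $D$ and are uniformly bounded in $C^{k,\alpha}$ together with their inverses. They map $m$-regular points to $m'$-regular points, with $m'$ depending only on $m$ and the bound. The resulting images of $\Omega_0$ between $B'$ and $\Omega^{\rm ext}$ therefore lie in one class $\cO$. The compact families of \cite{GR} arise in this way when the solid and the fluid domain have no edges.

(ii) Suppose that each shape of a family carries a bounded number of curves of bounded length, and that all boundary points at distance at least $\varrho_m$ from these curves are $m$-regular, where $\varrho_m\to0$. Then \eqref{eq:tight} holds with $\omega_m=C\varrho_m$. The curves may move, merge or disappear. They may be sharp edges or be rounded with arbitrarily small radii.
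\end{remark}

\begin{definition}[Local Cost Functionals]
Write $[v]_k=(v,\nabla v,\dots,\nabla^kv)$. A \emph{local cost functional} on $\cO$ has the form
\begin{align*}
J(\Omega)={}&\int_{\Omega\setminus\overline B}\cF_{\rm sol}(x,[u_\Omega]_k)\,dx+\int_F\cF_{\rm fl}(x,[\phi_\Omega]_k)\,dx\\
&+\int_\Gamma\cF_{\rm wet}(x,n,[u_\Omega]_k,[\phi_\Omega]_k)\,dA+\int_{\partial\Omega\setminus\Gamma}\cF_{\rm dry}(x,n,[u_\Omega]_k)\,dA ,
\end{align*}
where the four integrands are lower semicontinuous with values in $[0,\infty]$.
\end{definition}

The boundary values exist almost everywhere by \eqref{eq:tight} and Lemma~\ref{lem:local} below. Given a closed subfamily $\cO'\subset\cO$ and local cost functionals $J_1,\dots,J_l$, our problem is to find the Pareto optimal shapes in $\cO'$.

\section{Existence of Pareto Optimal Shapes}\label{sec:existence}
\subsection{Uniform Bounds at Regular Points}
\begin{lemma}\label{lem:local}
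For each $m$ there are $s_m,C_m>0$ such that, for every shape $\Omega$ and every $x\in R_m(\Omega)$,
\[
\|\phi_\Omega\|_{C^{k,\alpha}(F\cap B_{s_m}(x))}+\|u_\Omega\|_{C^{k,\alpha}(\Omega\cap B_{s_m}(x))}\le C_m .
\]
The same bounds hold around the points of $F$, respectively $\Omega\setminus\overline B$, that have distance at least $1/m$ from the boundary of that set.
\end{lemma}
\begin{proof}
We work in a ball about $x$ that misses $B$ and $\supp g$ and whose radius depends only on $m$ and the data. If $x$ is wetted, Lemma~\ref{lem:A3} and $\|\phi_\Omega\|_{H^1}\le C$ give the bound for $\phi_\Omega$. So $\gs$ is bounded in $C^{k-1,\alpha}$ on a smaller ball. If $x$ is dry, then $\gs=0$ there.

In both cases the truncated loads in \eqref{eq:trunc} equal $\gs$ on this ball for large $i$. Lemma~\ref{lem:A3} bounds $u^{(i)}$ in $C^{k,\alpha}$ near $x$ by $C_m(1+\|u^{(i)}\|_{L^2})$. We let $i\to\infty$ and use \eqref{eq:trunc} and the Arzel\`a--Ascoli theorem. Interior points are treated in the same way.
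\end{proof}

\subsection{Pareto Optimality}
For a sequence of shapes $\Omega_j$, the index $j$ marks all associated objects.

\begin{lemma}[Compactness]\label{lem:compact}
Every sequence in $\cO$ has a subsequence $\Omega_j$ that converges to some $\Omega\in\cO$ and has the following properties.
\begin{itemize}
\item[(i)] $\Omega_j\to\Omega$ and $F_j\to F$ as described in Lemma~\ref{lem:A1}(i).
\item[(ii)] There are a compact set $\Sigma\subset\partial\Omega$ of zero area and countably many open balls $W$ that cover $\partial\Omega\setminus\Sigma$. For each $W$ there are $m\in\mathbb N$ and diffeomorphisms $\Psi_j$ of $\R^3$ with $\Psi_j\to\mathrm{id}$ in $C^k_{\rm loc}$ such that, for large $j$,
\[
\partial\Omega\cap W\subset R_m(\Omega),\qquad\Psi_j(\partial\Omega\cap W)=\partial\Omega_j\cap\Psi_j(W)\subset R_m(\Omega_j).
\]
These pieces of surface are either all wetted or all dry.
\end{itemize}
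\end{lemma}
\begin{proof}
Lemma~\ref{lem:A1} gives limits $\Omega$ and $F$ along a subsequence. Two sets that are the interiors of their closures, and that agree almost everywhere, are equal. Hence $F=D\setminus\overline\Omega$, and $\Omega$ is a shape.

After a diagonal extraction, for each $m$ the sets $\overline{R_m(\Omega_j)}$ converge in the Hausdorff distance to a compact set $K_m\subset\partial\Omega$, or they are eventually empty and we put $K_m=\emptyset$. A bounded open set $U$ with $\overline U\cap K_m=\emptyset$ misses $R_m(\Omega_j)$ for large $j$. Lower semicontinuity of the perimeter gives
\[
\cH^2(\partial\Omega\cap U)\le\liminf_j\cH^2(\partial\Omega_j\cap U)\le\omega_m .
\]
Thus $\cH^2(\partial\Omega\setminus K_m)\le\omega_m$.

Let $x\in K_m$ and choose $x_j\in R_m(\Omega_j)$ with $x_j\to x$. Let $T_j$ be the rigid coordinate maps at $x_j$ and $\eta_j$ the graph functions. Along a further subsequence, $T_j\to T$ and $\eta_j\to\eta$ in $C^k_{\rm loc}$ with $\|\eta\|_{C^{k,\alpha}}\le m$, and the $x_j$ are all wetted or all dry. By (i), $T$ and $\eta$ describe $\Omega$ and $F$ in $B_{1/m}(x)$. So $K_m\subset R_m(\Omega)$, and $\Omega\in\cO$.

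The ball $W=B_{1/(3m)}(x)$ and the maps
\[
\Psi_j=T_j^{-1}\circ\big(y\mapsto(y',\,y_3+\eta_j(y')-\eta(y'))\big)\circ T
\]
have the properties in (ii), with $2m$ in place of $m$. We cover each $K_m$ by finitely many such balls and extract diagonally once more. The part $\Sigma$ of $\partial\Omega$ that remains uncovered is compact, and its area is at most $\inf_m\omega_m=0$.
\end{proof}

\begin{lemma}[Stability of the States]\label{lem:stable}
Along the subsequence of Lemma~\ref{lem:compact}, $\phi_j\to\phi_\Omega$ in $C^k_{\rm loc}(F)$ and $u_j\to u_\Omega$ in $C^k_{\rm loc}(\Omega\setminus\overline B)$. On each $\partial\Omega\cap W$ we have, pointwise and boundedly,
\[
[u_j]_k\circ\Psi_j\to[u_\Omega]_k\qquad\text{and, in the wetted case,}\qquad[\phi_j]_k\circ\Psi_j\to[\phi_\Omega]_k .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the flow.} Extend the $\phi_j$ to a bounded sequence in $H^1(\R^3)$. Since $1_{F_j}\to1_F$ in $L^1$, we can pass to the limit in \eqref{eq:flow} for each fixed $z\in H^1(\R^3)$. So every weak cluster point restricts to $\phi=\phi_\Omega$ on $F$. Also,
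\[
\int_{F_j}|\nabla\phi_j|^2=\int_{\partial D}g\phi_j\longrightarrow\int_{\partial D}g\phi=\int_F|\nabla\phi|^2 .
\]
Therefore
\begin{equation}\label{eq:strong}
1_{F_j}\nabla\phi_j\to1_F\nabla\phi\quad\text{strongly in }L^2(\R^3).
\end{equation}
Lemma~\ref{lem:local} upgrades weak convergence to convergence in $C^k_{\rm loc}(F)$. For a wetted point $x\in\partial\Omega\cap W$ and for $y\in F$ close to $x$, it also gives
\[
\big|[\phi_j]_k(\Psi_j(x))-[\phi_j]_k(y)\big|\le C_W|\Psi_j(x)-y|^\alpha
\]
for large $j$. Letting $j\to\infty$ and then $y\to x$ proves the convergence on the boundary.

\emph{Step 2: the load does not concentrate on $\Sigma$.} Let $\chi_\delta$ be a smooth function with values in $[0,1]$ that equals $1$ near $\Sigma$ and is supported within distance $\delta$ of $\Sigma$. For small $\delta$ it vanishes near $\supp g$. Let $X$ be the field of Lemma~\ref{lem:A1}(i), so that $X\cdot n_{F_j}\ge1$ on $\partial F_j$. Then
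\[
\int\chi_\delta\,d\nu_j\le\int_{\partial F_j}(1+|\nabla\phi_j|^2)\,\chi_\delta X\cdot n_{F_j}\,dA .
\]
The divergence theorem and \eqref{eq:rellich} turn the right side into a volume integral. For fixed $\delta$, this volume integral converges by \eqref{eq:strong}. We transform its limit back by the same identities on $F$ and obtain
\begin{equation}\label{eq:noconc}
\limsup_j\int\chi_\delta\,d\nu_j\le\varepsilon_\delta:=\int_{\partial F}(1+|\nabla\phi|^2)\,\chi_\delta X\cdot n_F\,dA .
\end{equation}
As $\nabla\phi\in L^2(\partial F)$ and $\Sigma$ is a compact set of zero area, $\varepsilon_\delta\to0$ for $\delta\to0$.

\emph{Step 3: the displacement.} Fix $h\in L^2(\R^3,\R^3)$. Let $w_j$ and $w$ solve \eqref{eq:dual} on $\Omega_j$ and $\Omega$. Extend the $w_j$ to a bounded sequence in $H^1(\R^3,\R^3)$. As in Step 1, every weak cluster point restricts to $w$ on $\Omega$. In particular, $\int_{\Omega_j}f\cdot w_j\to\int_\Omega f\cdot w$. We claim that
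\begin{equation}\label{eq:loadconv}
\int_{\partial\Omega_j}g_{{\rm s},j}\cdot w_j\,dA\longrightarrow\int_{\partial\Omega}\gs\cdot w\,dA .
\end{equation}

Near $\partial\Omega$, write $1-\chi_\delta$ as a finite sum of continuous functions, each compactly supported in one of the balls $W$. Dry balls contribute nothing. In a wetted ball we pull the integral back by $\Psi_j$. The surface Jacobians tend to $1$, and $g_{{\rm s},j}\circ\Psi_j\to\gs$ boundedly by Step 1. By compactness of the trace, $w_j\circ\Psi_j\to w$ in $L^2(\partial\Omega\cap W)$. Hence \eqref{eq:loadconv} holds if the factor $1-\chi_\delta$ is inserted on both sides.

For the remaining part, Lemma~\ref{lem:dual} and \eqref{eq:noconc} give
\[
\limsup_j\Big|\int_{\partial\Omega_j}\chi_\delta\,g_{{\rm s},j}\cdot w_j\,dA\Big|\le C\varepsilon_\delta^{1/2}\|h\|_{L^2}.
\]
The corresponding integral over $\partial\Omega$ tends to zero with $\delta$, since $\gs\cdot w$ is integrable. This proves \eqref{eq:loadconv}.

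By \eqref{eq:u}, $1_{\Omega_j}u_j\rightharpoonup1_\Omega u_\Omega$ in $L^2$. Lemma~\ref{lem:local} now gives the convergence in the interior and on the boundary, exactly as in Step 1.
\end{proof}

\begin{lemma}[Semicontinuity]\label{lem:lsc}
Every local cost functional is lower semicontinuous on $\cO$.
\end{lemma}
\begin{proof}
Let $\Omega_j\to\Omega$. We pass to a subsequence that realizes the lower limit, and then to one as in Lemma~\ref{lem:compact}. For the volume integrals, Lemma~\ref{lem:stable} and Fatou's lemma suffice.

For the surface integrals, take finitely many disjoint compact sets, each contained in some $\partial\Omega\cap W$. Their images under the respective maps $\Psi_j$ are disjoint for large $j$. We discard the rest of $\partial\Omega_j$, where the integrands are nonnegative, and pull back. The normals converge, the Jacobians tend to $1$, and the states converge by Lemma~\ref{lem:stable}. By Fatou's lemma, the lower limit is at least the integral over the chosen compact sets. Such unions exhaust $\partial\Omega$ up to a set of zero area, so monotone convergence finishes the proof.
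\end{proof}

\begin{remark}[Friction Loss]\label{rem:JE}
The functional $J_E$ is not local, but it is covered by the same proof. Consider the closed family of shapes whose boundary contains a fixed nonempty compact leading edge. Following \cite{DP}, define $\dist_{\rm LE}$ as the supremum of all Lipschitz functions on $\partial\Omega$ that vanish on the leading edge and whose tangential gradient has length at most $1$ almost everywhere. On smooth surfaces this is the geodesic distance. We read $0/0$ as $0$ in \eqref{eq:JRJE}.

For each $M$, the functions $\min\{\dist_{{\rm LE},j},M\}$ have uniformly Lipschitz extensions to $\R^3$. Since $\Psi_j\to\mathrm{id}$ in $C^1_{\rm loc}$ and $\Sigma$ has zero area, each locally uniform cluster point is a competitor in the supremum on $\partial\Omega$. Hence $\limsup_j\dist_{{\rm LE},j}\circ\Psi_j\le\dist_{\rm LE}$, which is the inequality needed for Fatou's lemma. Theorems~\ref{thm:main} and~\ref{thm:generic} use only that the objectives are nonnegative and lower semicontinuous, so $J_E$ may be one of them.
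\end{remark}

\begin{theorem}\label{thm:main}
Let $\cO'$ be any closed subfamily of $\cO$, for instance $\cO$ itself. Let $J_1,\dots,J_l$ be local cost functionals that are simultaneously finite on at least one shape in $\cO'$. Then a Pareto optimal shape exists. For every $y\in\cl(\cY)$ there is a Pareto optimal $\Omega^*\in\cO'$ with $\bJ(\Omega^*)\le y$, and the Pareto front is maximal:
\[
\cY_N=\cl(\cY)_N .
\]
\end{theorem}
\begin{proof}
The family $\cO'$ is compact by Lemma~\ref{lem:compact}, and the $J_i$ are lower semicontinuous by Lemma~\ref{lem:lsc}. Since $\cY\ne\emptyset$, Lemma~\ref{lem:abstract} gives all assertions.
\end{proof}

\begin{example}\label{ex:pyramids}
The theorem fails without the uniformity in \eqref{eq:tight}, because of the familiar zigzag effect. Let the wetted surface of a piecewise smooth shape $\Omega_0$ contain a horizontal unit square in the interior of a flat face. Let $\Omega_j$ arise by covering the square with $j^2$ congruent pyramids of slope $1$. The $\Omega_j$ with large $j$, together with $\Omega_0$, form a compact and uniformly Lipschitz family of piecewise smooth shapes. Let $\zeta\ge0$ be a bump function with small support that is positive at the centre of the square, and put
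\[
J(\Omega)=|\Omega\setminus B|+\int_\Gamma\zeta\,(n_3^2-\tfrac12)^2\,dA .
\]
Then $J(\Omega_j)=|\Omega_0\setminus B|+1/(6j)$, while $J(\Omega_0)>|\Omega_0\setminus B|$. So the infimum is not attained.
\end{example}

\section{Scalarization and the Number of Optimal Shapes}\label{sec:scal}
We keep the hypotheses of Theorem~\ref{thm:main}. In this section we also assume that the root of the component is fixed, as in \cite{GR}, and that fluid passes from one inlet to one outlet:
\begin{itemize}
\item[(H1)] The set $\Omega\setminus\overline D$ is the same for all $\Omega\in\cO'$.
\item[(H2)] $O$ is the disjoint union of open sets $O_{\rm in}$ and $O_{\rm out}$, the sets $D_{\rm in}=D\cap O_{\rm in}$ and $D_{\rm out}=D\cap O_{\rm out}$ are connected, and $\int_{\partial D\cap O_{\rm in}}g\,dA\ne0$.
\end{itemize}

If all integrands vanish, every shape is optimal. A bound on the number of optimal shapes can thus only hold generically. Fix an integer $N\ge1$ and a function $\kappa\in C_c^\infty(D_{\rm in})$ with $\kappa\ge0$ and $\int\kappa=1$. Its support may be arbitrarily small. Let $E=C^N_b(\R^3\times\R^3)$ be the Banach space of functions with bounded continuous derivatives up to order $N$. For $a\in E$ and $\ba=(a_1,\dots,a_l)\in E^l$ put
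\[
P_a(\Omega)=\int\kappa(x)\,a(x,\nabla\phi_\Omega(x))\,dx,\qquad\bJ^\ba=(J_1+P_{a_1},\dots,J_l+P_{a_l}).
\]
This adds $\kappa a_i$ to the integrand $\cF_{\rm fl}$ of $J_i$. We have $|P_a|\le\|a\|_\infty$, and $P_a$ is continuous on $\cO$ by Lemma~\ref{lem:stable}. So the conclusions of Theorem~\ref{thm:main} hold for every $\bJ^\ba$.

We call a subset of $E^l$ \emph{negligible} if it is covered by countably many closed sets, each of which meets all translates of some nonzero finite dimensional subspace in Lebesgue null sets. A negligible set is meagre, so its complement is dense. It is also shy in the sense of \cite{HSY}.

We consider the weighted sum and the reference point scalarization of Pascoletti and Serafini \cite{PS}:
\begin{align}
S_\theta(y)&=\sum_i\theta_iy_i,&\Theta&=\Big\{\theta\in(0,\infty)^l:\sum_i\theta_i=1\Big\},\label{eq:ws}\\
S_\theta(y)&=\max_i\,(y_i-\theta_i),&\Theta&=\R^{l-1}\times\{0\}.\label{eq:ps}
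\end{align}
In both cases $\Theta$ has dimension $l-1$, and $S$ is locally Lipschitz in $(\theta,y)$. With $\one=(1,\dots,1)$,
\begin{equation}\label{eq:equiv}
S_\theta(y+t\one)=S_\theta(y)+t\qquad\text{for all }t\in\R .
\end{equation}
Let $\cM_\theta(\ba)$ be the set of minimizers of $S_\theta(\bJ^\ba)$ on $\cO'$. By compactness and semicontinuity it is not empty, and all objectives are finite on it.

The perturbations $P_a$ distinguish shapes for the following reason. The proof adapts Schiffer's uniqueness argument from inverse obstacle theory; see \cite[Section 5.1]{CK}.

\begin{lemma}[The Flow Determines the Shape]\label{lem:inj}
If $\Omega_1,\Omega_2\in\cO'$ and $\nabla\phi_1=\nabla\phi_2$ on a nonempty open subset of $D_{\rm in}$, then $\Omega_1=\Omega_2$.
\end{lemma}
\begin{proof}
Let $G$ be the component of $F_1\cap F_2$ that contains $D_{\rm in}$. By analyticity, $v:=\nabla\phi_1=\nabla\phi_2$ on $G$. The boundary of $G$ may be irregular, so we work with cutoff functions. Let $d_i=\dist(\cdot,\R^3\setminus F_i)$ and $\chi_i=\min\{1,d_i/\delta\}$. If $\zeta$ is smooth and vanishes near $\supp g$, then
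\begin{equation}\label{eq:flux}
\int_{F_i}|\zeta|\,|\nabla\phi_i\cdot\nabla\chi_i|\,dx\to0\qquad(\delta\to0).
\end{equation}
Indeed, in a chart of $F_i$ the integral is bounded by
\[
\frac1\delta\int_0^{C\delta}\!\!\int|\zeta\,\nabla\phi_i\cdot\nabla d_i|\,(y',\eta(y')-t)\,dy'\,dt .
\]
If $\eta$ is differentiable at $y'$, the rescaled boundary converges to its tangent plane. Hence $\nabla d_i$, where it exists, tends to $-n_{F_i}$ as $t\to0$. By Lemma~\ref{lem:A2}, the integrand therefore tends to zero for almost every $y'$ and has an integrable majorant that does not depend on $t$. This proves \eqref{eq:flux}.

Since $\partial G\subset\partial F_1\cup\partial F_2$, the function $\zeta\chi_1\chi_21_G$ is Lipschitz and vanishes on $\partial F_1$. We use it in \eqref{eq:flow} for $\phi_1$ and let $\delta\to0$. By \eqref{eq:flux}, $\int_Gv\cdot\nabla\zeta=0$.

For $\zeta\in C_c^\infty(O_{\rm in})$, equation \eqref{eq:flow} gives $\int_Gv\cdot\nabla\zeta=\int_{\partial D}g\zeta$. The same holds for $\zeta\in C_c^\infty(O_{\rm out})$ if $D_{\rm out}\subset G$. Otherwise $D_{\rm out}\cap G=\emptyset$, and the integral over $G$ vanishes for such $\zeta$. In this second case, we split $\zeta=1$ by a partition of unity into the three types above and obtain $\int_{\partial D\cap O_{\rm in}}g=0$. This contradicts (H2). Therefore
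\[
\int_Gv\cdot\nabla\zeta\,dx=\int_{\partial D}g\zeta\,dA
\]
for all smooth $\zeta$, and by density for all $\zeta\in H^1(\R^3)$.

Taking for $\zeta$ an extension of $\phi_i$ gives $\int_G|\nabla\phi_i|^2=\int_{F_i}|\nabla\phi_i|^2$. As $\phi_i$ is harmonic and not constant on the connected set $F_i$, its gradient is nonzero almost everywhere. So $|F_i\setminus G|=0$ for $i=1,2$. With (H1), it follows that $\Omega_1$ and $\Omega_2$ agree almost everywhere. Being Lipschitz domains, they are equal.
\end{proof}

\begin{lemma}\label{lem:indep}
For distinct $\Omega_1,\dots,\Omega_q\in\cO'$ there are $b_1,\dots,b_q\in E$ with $P_{b_r}(\Omega_i)=\delta_{ri}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inj}, the sets $\{\nabla\phi_i=\nabla\phi_r\}$ with $i\ne r$ are closed and nowhere dense in $D_{\rm in}$. So there is a point $x$ with $\kappa(x)>0$ at which the $q$ velocities are distinct. Let $b_r\ge0$ be a bump function that is positive at $(x,\nabla\phi_r(x))$ and whose support misses the graphs of the other velocities. Then normalize $b_r$.
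\end{proof}

\begin{theorem}\label{thm:generic}
For all $\ba\in E^l$ outside a negligible set, the following holds.
\begin{itemize}
\item[(i)] Every point of the Pareto front of $\bJ^\ba$ is attained by at most $l$ shapes. For $2\le q\le l$, the points attained by at least $q$ shapes form a set of Hausdorff dimension at most $l-q$.
\item[(ii)] For both scalarizations and for every $\theta\in\Theta$, the set $\cM_\theta(\ba)$ has at most $l$ elements. For $2\le q\le l$, the parameters with at least $q$ minimizers form a set of Hausdorff dimension at most $l-q$.
\item[(iii)] The map $\theta\mapsto\cM_\theta(\ba)$ is continuous in the Hausdorff metric at every $\theta$ with a single minimizer. For $l\ge2$, it is thus continuous outside a set of dimension at most $l-2$.
\end{itemize}
\end{theorem}
\begin{proof}
We start with (ii). Fix one scalarization and $q\in\{2,\dots,l+1\}$.

\emph{Step 1: localization.} For distinct $\Omega_1,\dots,\Omega_q$, take $b_1,\dots,b_{q-1}$ from Lemma~\ref{lem:indep}. By continuity there are open neighbourhoods $U_i$ of $\Omega_i$ with
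\begin{equation}\label{eq:near}
\sum_{r=1}^{q-1}|P_{b_r}(\Omega)-\delta_{ri}|\le\tfrac14\qquad\text{for }\Omega\in U_i,\ 1\le i\le q .
\end{equation}
As $\cO'$ is a compact metric space, countably many products $U_1\times\dots\times U_q$ cover all tuples of distinct shapes. Let $(\Theta_M)_{M\in\mathbb N}$ be an increasing sequence of compact sets with union $\Theta$. Fix one product and one $M$ such that all sets $X_i=\{\Omega\in U_i:\bJ(\Omega)\le M\one\}$ are nonempty. Put
\[
\tau_i(\ba,\theta)=\inf_{\Omega\in X_i}S_\theta(\bJ^\ba(\Omega)),\qquad
Z(\ba)=\{\theta\in\Theta_M:\tau_1(\ba,\theta)=\dots=\tau_q(\ba,\theta)\}.
\]
Every $\theta$ with at least $q$ minimizers lies in $Z(\ba)$ for one of these countably many choices. It therefore suffices to show that, outside a negligible set of $\ba$, the set $Z(\ba)$ has dimension at most $l-q$ if $q\le l$, and is empty if $q=l+1$.

\emph{Step 2: finite dimensional slices.} Fix $\ba$. For $t\in\R^{q-1}$ put $\ba_t=\ba+(\sum_rt_rb_r)\one$. By \eqref{eq:equiv},
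\begin{equation}\label{eq:lin}
S_\theta(\bJ^{\ba_t}(\Omega))=S_\theta(\bJ^\ba(\Omega))+\sum_rt_rP_{b_r}(\Omega).
\end{equation}
With the convention $t_q=t'_q=0$, it follows from \eqref{eq:near} that
\[
\big|\tau_i(\ba_t,\theta)-\tau_i(\ba_{t'},\theta)-(t_i-t'_i)\big|\le\tfrac14|t-t'|_\infty .
\]
Define $H(t,\theta)\in\R^{q-1}$ by $H_i(t,\theta)=\tau_i(\ba_t,\theta)-\tau_q(\ba_t,\theta)$. Then
\[
|H(t,\theta)-H(t',\theta)|_\infty\ge\tfrac12|t-t'|_\infty .
\]
Since $\bJ^\ba$ is bounded on the $X_i$, \eqref{eq:lin} also shows that $H$ is Lipschitz in $\theta\in\Theta_M$, with a constant that does not depend on $t$. Consequently the zero set of $H$ is the graph $t=T(\theta)$ of a Lipschitz map $T$, defined on a subset of $\Theta_M$. We have $Z(\ba_t)=T^{-1}(t)$.

If $q\le l$, the coarea formula gives $\cH^{l-q}(Z(\ba_t))<\infty$ for almost every $t$. If $q=l+1$, the image of $T$ is a null set in $\R^l$, so $Z(\ba_t)=\emptyset$ for almost every $t$.

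\emph{Step 3: the exceptional sets.} The $\tau_i$ are continuous and $\Theta_M$ is compact. So an open set that contains $Z(\ba)$ also contains $Z(\ba')$ for all $\ba'$ near $\ba$. Hausdorff content $\cH^s_\infty$ can be computed with open covers. Hence the sets
\[
\{\ba:Z(\ba)\ne\emptyset\}\quad(q=l+1),\qquad
\{\ba:\cH^{l-q+1/j}_\infty(Z(\ba))\ge1/j'\}\quad(q\le l,\ j,j'\in\mathbb N)
\]
are closed. By Step 2, each meets every slice $\{\ba_t:t\in\R^{q-1}\}$ in a null set. Their union is negligible, which proves (ii).

For (i), let $y$ be on the front and put $\theta=y-y_l\one$. For the scalarization \eqref{eq:ps} we have $S_\theta(y)=y_l$. A shape with a smaller value would dominate $y$. So every shape that attains $y$ belongs to $\cM_\theta(\ba)$. Furthermore $y=\theta+\tau(\theta)\one$, where $\tau(\theta)=\min_{\cO'}S_\theta(\bJ^\ba)$ is a Lipschitz function of $\theta$. Lipschitz maps do not increase Hausdorff dimension, so (i) follows from (ii).

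For (iii), let $\cM_\theta(\ba)=\{\Omega^*\}$, $\theta_j\to\theta$ and $\Omega_j\in\cM_{\theta_j}(\ba)$. The objectives are bounded below and $S_{\theta_j}(\bJ^\ba(\Omega_j))\le S_{\theta_j}(\bJ^\ba(\Omega^*))$, so the vectors $\bJ^\ba(\Omega_j)$ are bounded. It follows that $\limsup_jS_\theta(\bJ^\ba(\Omega_j))\le S_\theta(\bJ^\ba(\Omega^*))$. By semicontinuity every cluster point of $(\Omega_j)$ equals $\Omega^*$, and by compactness $\Omega_j\to\Omega^*$.
\end{proof}

\begin{example}[The Bound $l$ is Sharp]\label{ex:sharp}
Let $l\ge2$. Take a piecewise smooth shape with a flat wetted face in the interior of $D\cap\Omega^{\rm ext}$. On this face choose smooth bump functions $\eta_0,\dots,\eta_l$ with disjoint supports and integral $1$. For $s\in\R$ and $t\in\R^l$ with $|s|,|t|\le\delta$, where $\delta$ is small, let $\Omega_{s,t}$ arise by replacing the face with the graph of $s\eta_0+\sum_it_i\eta_i$. Let $J_i$ be the volume integral of a smooth nonnegative function that is $1$ near the $i$th bump and $0$ near the others. After subtracting a constant vector, $\bJ(\Omega_{s,t})=t$.

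Choose distinct $s_1,\dots,s_l\in[-\delta,\delta]$. With the linearly independent positive vectors $\lambda_j=\one+e_j$, put
\[
\cO'=\bigcup_{j=1}^l\{\Omega_{s_j,t}:\lambda_j\cdot t=0,\ |t|\le\delta\}.
\]
Pulling \eqref{eq:flow} back to a fixed domain shows that $t\mapsto\nabla\phi_{\Omega_{s_j,t}}$ is Lipschitz with values in $L^2(\supp\kappa)$. Thus $\Phi_j(t)=\bJ^\ba(\Omega_{s_j,t})$ differs from the identity by a map whose supremum and Lipschitz constant are $O(\|\ba\|)$. Extend this difference to $\R^l$ with the same bounds. For small $\ba$, each $\Phi_j$ is then a homeomorphism of $\R^l$.

By Brouwer's theorem, the $l$ equations $\lambda_j\cdot\Phi_j^{-1}(y)=0$ have a solution $y=O(\|\ba\|)$. With $t^j=\Phi_j^{-1}(y)$, the $l$ distinct shapes $\Omega_{s_j,t^j}\in\cO'$ attain $y$. If $\lambda_j\cdot t=0$ and $t\ne t^j$, then some component of $t-t^j$ is at least $c|t-t^j|$, where $c=c(l)>0$. For small $\ba$, the same component of $\Phi_j(t)-y$ is positive. So $y$ is not dominated. Hence, for all $\ba$ in a neighbourhood of $0$, some point of the front is attained by $l$ shapes.
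\end{example}

\section{Conclusions}\label{sec:concl}
A maximal Pareto front exists for the coupled flow and elasticity problem without any global smoothness of the shapes. A uniform Lipschitz condition controls the states, even when the elastic energy is infinite. Smoothness outside sets of small area then controls surface functionals of any fixed order. For generic integrands, each point of the front determines the design up to at most $l$ alternatives.

Some questions remain. The Lipschitz bound and condition \eqref{eq:tight} are imposed in advance, and we do not decide whether optimal shapes actually have edges. Theorem~\ref{thm:generic} applies to arbitrarily small perturbations of $(J_R,J_E)$, but not to this pair itself. It would be interesting to know whether a generic inflow profile $g$ has the same effect. Finally, the displacement does not act back on the flow in this model, and a two-way coupling near edges would need new estimates.

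\appendix
\section{Appendix}\label{app}
\begin{lemma}[Uniformly Lipschitz Domains, \cite{Chenais,HP,Nitsche}]\label{lem:A1}
Consider $(r_0,L)$-domains in a fixed bounded set.
\begin{itemize}
\item[(i)] Every sequence has a subsequence $G_j$ that converges to an $(r_0,L)$-domain $G$ in the following sense. The closures and the boundaries converge in the Hausdorff distance, $1_{G_j}\to1_G$ in $L^1$, and each compact subset of $G$ lies in $G_j$ for large $j$. The subsequence can be chosen so that one smooth vector field $X$ satisfies $X\cdot n_{G_j}\ge1$ almost everywhere on $\partial G_j$ for all $j$.
\item[(ii)] The area of $\partial G$ and the norms of the trace operator $H^1(G)\to L^2(\partial G)$ and of an extension operator $H^1(G)\to H^1(\R^3)$ are uniformly bounded. If the domains contain a fixed ball, then $\|z\|_{H^1(G)}\le C\|\nabla z\|_{L^2(G)}$ for functions with mean zero on that ball, and $\|z\|_{H^1(G)}\le C\|\epsilon(z)\|_{L^2(G)}$ for vector fields that vanish on it.
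\end{itemize}
\end{lemma}
To obtain $X$, one lets finitely many charts converge, glues their limiting vertical directions by a partition of unity and multiplies by a constant. The last two inequalities follow from uniform extension, the uniform second Korn inequality and (i) by the usual contradiction argument.

\begin{lemma}[Jerison and Kenig \cite{JK}; see \cite{MT} for general topology]\label{lem:A2}
Let $G$ be a bounded Lipschitz domain, and let $\phi\in H^1(G)$ be a weak solution of $\Delta\phi=0$ with Neumann datum in $L^2(\partial G)$. Then the nontangential maximal function of $\nabla\phi$ belongs to $L^2(\partial G)$. Moreover, $\nabla\phi$ has nontangential limits almost everywhere, and their normal component is the Neumann datum.
\end{lemma}

\begin{lemma}[Local Schauder Estimate, \cite{ADN,Morrey}]\label{lem:A3}
Let $x\in\partial G$, and let $G\cap B_r(x)$ be the part of $B_r(x)$ on one side of the graph of a function with $C^{k,\alpha}$ norm at most $m$. Let $v\in H^1(G\cap B_r(x))$ be a weak solution of $-\nabla\cdot\sigma(v)=f_0$ with $\sigma(v)n=g_0$ on $\partial G\cap B_r(x)$. Then
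\[
\|v\|_{C^{k,\alpha}(G\cap B_s(x))}\le C\big(\|v\|_{L^2}+\|f_0\|_{C^{k-2,\alpha}}+\|g_0\|_{C^{k-1,\alpha}}\big),
\]
where the norms on the right are taken within $B_r(x)$, and $s,C>0$ depend only on $r,m,k,\alpha$ and $\mathbb A$. The same holds for the Neumann problem of the Laplacian and, without the boundary term, on interior balls.
\end{lemma}
For the traction problem, the complementing condition follows from Korn's inequality.

\end{document}
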